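\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eop}{~\raisebox{.5ex}{\fbox{}}}

\begin{document}

\title{\bf On the Confidence Coefficient of Bootstrap Intervals in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confidence coefficient of the parametric bootstrap interval is known to be zero for a binomial proportion and to equal its target level for a normal mean with a known variance. We determine what happens in every steep one-parameter exponential family. The answer depends on one number, the supremum $K$ of the absolute skewness over the family. If $K=\infty$, the parametric and percentile bootstrap intervals have confidence coefficient zero for every sample size $n$, nominal level and number of bootstrap samples. If $K<\infty$, their confidence coefficients are positive, close to zero when $n/K^2$ is small, and close to the target when $n/(K+2)^2$ is large. In every nonnormal family and at every level, the parametric bootstrap interval falls short of the target for all large $n$. For $0<K<\infty$ the deficit has exact order $1/n$, and we obtain the sharp lower bound on its constant, which the gamma family attains. At any fixed $n$, the normal family is the only one in which this interval is valid at all levels, even up to a constant factor in the error rate. No smoothness condition is imposed on the distributions. Extensions to models with nuisance parameters are also given.
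\end{abstract}

\noindent{\it Keywords:} Coverage probability; Normal characterization; Parametric bootstrap; Self-concordance; Skewness.

\section{Introduction}

The bootstrap of Efron (1979) produces a confidence interval in almost any model. Its user has a sample of a given size $n$ and does not know the parameter. The reliability that can be promised is therefore the confidence coefficient, that is, the infimum of the coverage probability (ICP) over the model.

Two very different answers are known. Wang (2013) showed that bootstrap intervals for functions of proportions have ICP zero for every $n$. Wang, Yu and Zhang (2024) gave exact coverage formulas for a fixed $n$ and a fixed number $m$ of bootstrap samples. For a normal mean with a known variance, they found that the parametric bootstrap interval has a constant coverage probability $\beta$, which differs from the nominal level $1-\alpha$ only through the rounding of two ranks. They asked how bootstrap intervals should be used when $n$ is fixed, and doubted that the intervals could do well in models more complicated than their examples. Which models behave like the binomial, which behave like the normal, and how large must $n$ be in the others? We answer these questions for one-parameter exponential families.

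Earlier work falls into three groups. The first evaluates the coverage at one distribution. Schenker (1985) exhibited undercoverage for a normal variance. Hall (1988) derived expansions under Cram\'er's condition, with a two-sided error of order $1/n$ that can have either sign. Brown, Cai and DasGupta (2003) gave expansions for several classical intervals in families with a quadratic variance function. The second group gives sufficient conditions for uniform validity, in terms of standardized moments or uniform integrability (Hall and Jing, 1995; Romano and Shaikh, 2012). The third proves that the ICP is zero in particular models (Bahadur and Savage, 1956; Gleser and Hwang, 1987; Wang, 2013). We are not aware of a condition that is both necessary and sufficient.

Let $K$ be the supremum of the absolute skewness over the family. We show that there are exactly three cases for the parametric bootstrap interval.
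\begin{itemize}
\item[i)] If $K=0$, the family is normal and the ICP is $\beta$. This is the known case.
\item[ii)] If $0<K<\infty$, the ICP is positive for every $n$. For all large $n$ it lies below $\beta$ by an amount of exact order $1/n$.
\item[iii)] If $K=\infty$, the ICP is zero for every $n$, $m$ and $\alpha$.
\end{itemize}
Moreover, the ICP stays near zero until $n$ is of order $K^2$. So a rule of the type proposed by Cochran (1977), that $n$ should exceed a multiple of the squared skewness, is necessary as well as sufficient once the largest skewness in the model is used.

Section 2 introduces the intervals and the number $K$. Section 3 decides when the ICP is zero and bounds it in terms of $n/K^2$. Section 4 proves that every nonnormal family undercovers, first at a fixed level and then at a fixed sample size. Nuisance parameters are treated in Section 5, and Section 6 is a discussion. The proofs are collected in the Appendix.

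\section{Two bootstrap intervals and the maximal skewness of an exponential family}

Let $\nu$ be a $\sigma$-finite measure on the line that is not concentrated at one point. Suppose that $\Lambda(\eta)=\log\int e^{\eta y}\nu(dy)$ is finite on an interval with nonempty interior $(\eta_-,\eta_+)$. The natural exponential family consists of the distributions
$$e^{\eta y-\Lambda(\eta)}\nu(dy),\qquad \eta_-<\eta<\eta_+.$$
We always assume that the family is steep: $|\Lambda'(\eta)|\to\infty$ as $\eta$ approaches a finite endpoint. This holds whenever $\{\Lambda<\infty\}$ is open. The mean $\mu=\Lambda'(\eta)$ then ranges over the interior $M$ of the convex hull of the support of $\nu$ (Barndorff-Nielsen, 1978). We write $P_\mu$ for the member with mean $\mu$, and $\sigma(\mu)$ for its standard deviation. The family is stochastically increasing in $\mu$. We call it normal if it is a normal family with a fixed variance.

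\subsection{The $1-\alpha$ parametric and percentile bootstrap intervals}

We use the definitions of Wang, Yu and Zhang (2024). Let $y_1,\ldots,y_n$ be an independent and identically distributed (i.i.d.) sample from $P_\mu$. The maximum likelihood estimator (MLE) of $\mu$ is $\bar y$. Given the data, draw $m$ independent bootstrap samples of size $n$, and let $u_1,\ldots,u_m$ be their means. The interval is
\begin{equation}\label{interval}
[u_{(m_l)},u_{(m_u)}],\qquad m_l=[m\alpha/2]+1,\quad m_u=m+1-m_l,
\end{equation}
where $[x]$ is the integer part of $x$. We assume $m_l<m_u$. The interval is the parametric bootstrap interval $C_{pa}$ when the samples are drawn from $P_{\bar y}$, and the percentile bootstrap interval $C_{pe}$ when they are drawn from the data with replacement. If $\bar y$ is an endpoint of $M$, then $P_{\bar y}$ is the point mass at $\bar y$. Both intervals commute with strictly monotone transformations, so our results apply equally to any strictly monotone function of $\mu$.

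Let $Cover_C(\mu)$ be the coverage probability of an interval $C$, and let $ICP(C)=\inf_{\mu\in M}Cover_C(\mu)$. The target level is
$$\beta=\frac{m_u-m_l}{m+1}.$$
It is within $2/(m+1)$ of $1-\alpha$, and it equals $1-\alpha$ when $(m+1)\alpha/2$ is an integer. In the normal family $Cover_{C_{pa}}\equiv\beta$ (Wang, Yu and Zhang, 2024, Theorem 1).

Let $H$ be the conditional cumulative distribution function (CDF) of $u_1$ given the data, and let $F_B(\cdot,m,p)$ be the CDF of $Bino(m,p)$. Counting the $u_j$ on each side of $\mu$ gives their formula
\begin{equation}\label{cover}
Cover_C(\mu)=E_\mu[F_B(m_u-1,m,H(\mu^-))-F_B(m_l-1,m,H(\mu))].
\end{equation}

\subsection{The maximal skewness}

\begin{defn}
Let $\gamma(\mu)=E_\mu(y_1-\mu)^3/\sigma(\mu)^3$. The maximal skewness of the family is $K=\sup_{\mu\in M}|\gamma(\mu)|\in[0,\infty]$.
\end{defn}

Since $\sigma^2=\Lambda''$ and $\gamma=\Lambda'''/(\Lambda'')^{3/2}$, we have
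\begin{equation}\label{deriv}
\frac{d\sigma}{d\mu}=\frac{\gamma}{2},\qquad \frac{d(1/\sigma)}{d\eta}=-\frac{\gamma}{2}.
\end{equation}
So $K/2$ is the Lipschitz constant of $\sigma(\mu)$, and $K=0$ only in the normal family. The condition $K<\infty$ says that $\Lambda$ is self-concordant in the sense of Nesterov and Nemirovskii (1994). See Bubeck and Eldan (2019) for its link with exponential families, and Ostrovskii and Bach (2021) for its use in finite-sample estimation.

Two lemmas explain why a signed third moment is the right quantity. The first shows that a bound on it over the whole family controls the tails of every member.

\begin{lem}\label{lem1}
Suppose $K<\infty$, and let $Y=(y_1-\mu)/\sigma(\mu)$ under any $P_\mu$. Then
$$E|Y|^3\le 8(K+2),\qquad EY^4\le 51(K+2)^2,\qquad EY^6\le 1512(K+2)^4,$$
and both $P(Y>0)$ and $P(Y<0)$ are at least $1/\{204(K+2)^2\}$. In addition, $\nu$ has no atom at an endpoint of $M$.
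\end{lem}

The second shows that a member with a large skewness always has a neighbor that the sample can hardly distinguish from it, but whose mean is many standard errors away. The mechanism of Bahadur and Savage (1956) is thus present inside a one-parameter model. We write $\KL(Q\|P)$ for the Kullback--Leibler divergence.

\begin{lem}\label{lem2}
Suppose $\gamma(\mu_0)=\kappa\sqrt n$ with $\kappa\ge 9$, and let $\epsilon=(4\kappa^{-1}\log\kappa)^{2/3}$. Then
$$\mu_1=\mu_0+\frac{\sigma(\mu_0)}{\sqrt{n\epsilon}}\in M\qquad\mbox{and}\qquad n\KL(P_{\mu_1}\|P_{\mu_0})\le\epsilon .$$
\end{lem}

\section{The confidence coefficients of the parametric and percentile bootstrap intervals for a sample of fixed size}

\begin{thm}\label{thm1}
Let $C$ be $C_{pa}$ with $n\ge1$ or $C_{pe}$ with $n\ge 2$. The following hold for every steep family and all $m$ and $\alpha$.
\begin{itemize}
\item[a)] $ICP(C)=0$ if and only if $K=\infty$.
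\item[b)] If $\kappa=K/\sqrt n\in(9,\infty)$, then
$$ICP(C)\le\frac{12}{\alpha}\Big(\frac{4\log\kappa}{\kappa}\Big)^{2/3}.$$
\item[c)] For an absolute constant $c$,
$$\sup_{\mu\in M}|Cover_C(\mu)-\beta|\le c\,\frac{K+2}{\sqrt n}.$$
\end{itemize}
\end{thm}

Hence a positive ICP at a single triple $(n,m,\alpha)$, for either interval, forces the coverage of both intervals to converge to $\beta$ uniformly in $\mu$, at every level. No family has an ICP that converges to a value strictly between $0$ and $\beta$.

Table~\ref{tab1} gives examples, computed from (\ref{deriv}). The entry for log-concave densities uses the fact that their absolute skewness is at most 2 (Bubeck and Eldan, 2019). The Bernoulli row recovers the result of Wang (2013) for the sample proportion. The Skellam and inverse Gaussian rows show that discreteness is neither sufficient nor necessary for a zero ICP.

\begin{table}[h]
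\caption{The maximal skewness and the confidence coefficient in some exponential families.\label{tab1}}
\begin{center}
\begin{tabular}{l|lll}\hline
Family & $\sigma^2(\mu)$ & $K$ & $ICP(C_{pa})$\\ \hline
Normal & constant & $0$ & $\beta$\\ \hline
Gamma with shape $r$ & $\mu^2/r$ & $2/\sqrt r$ & positive\\
Hyperbolic secant & $1+\mu^2$ & $2$ & positive\\
Skellam & $\sqrt{4+\mu^2}$ & $0.439$ & positive\\
$\nu$ has a log-concave density & & $\le 2$ & positive\\ \hline
Bernoulli & $\mu(1-\mu)$ & $\infty$ & $0$\\
Poisson & $\mu$ & $\infty$ & $0$\\
Negative binomial & $\mu+\mu^2/r$ & $\infty$ & $0$\\
Inverse Gaussian & $\mu^3$ & $\infty$ & $0$\\
Tweedie, $p>1$, $p\ne2$ & $\mu^p$ & $\infty$ & $0$\\ \hline
\end{tabular}
\end{center}
\end{table}

The proof also shows that, when $K=\infty$, the ICP is zero for any interval whose endpoints are within $O_P(\sigma(\mu))$ of $\mu$, uniformly in $\mu$ for the given $n$. By Chebyshev's inequality this includes the $t$-interval and every interval contained in $[y_{(1)},y_{(n)}]$. In particular, $C_{pe}$ cannot be repaired by choosing its two percentiles from the data, as in the nonparametric BCa interval (Efron, 1987) or in bootstrap calibration.

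\section{The undercoverage of the parametric bootstrap interval in a nonnormal family}

\subsection{The confidence coefficient at a fixed nominal level}

Let $\phi$ and $\Phi$ be the standard normal density and CDF. Let $\xi$ be the $m_u$-th order statistic of $m$ independent standard normal variables, and put
$$A=\tfrac16E[\xi(\xi^2+2)\phi(\xi)],\qquad B=\tfrac1{36}E[\xi^3(\xi^2+2)\phi(\xi)].$$
Both are positive, because the density of $\xi$ is larger at $y$ than at $-y$ for every $y>0$.

\begin{thm}\label{thm2}
Suppose $K<\infty$, and fix $m$ and $\alpha$.
\begin{itemize}
\item[a)] There is a constant $c_m$, depending only on $m$, such that for every $n$
$$ICP(C_{pa})\ge\beta-c_m\frac{(K+2)^2}{n}.$$
\item[b)] We have
\begin{equation}\label{deficit}
\liminf_{n\to\infty}\ n\{\beta-ICP(C_{pa})\}\ge BK^2 .
\end{equation}
In every gamma family the limit exists and equals $BK^2$.
\end{itemize}
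\end{thm}

The gamma families realize every $K\in(0,\infty)$, so (\ref{deficit}) is sharp for each $K$. Theorems~\ref{thm1} and~\ref{thm2} together show that, for any given $m$ and $\alpha$, the inequality $ICP(C_{pa})\ge\beta$ holds for infinitely many $n$ only in the normal family.

Part b) is a global statement. Let $\tau=\int d\mu/\sigma(\mu)$ be the variance-stabilizing parameter. The proof shows that, in a nonlattice family and after averaging locally over $\tau$, the coverage error is asymptotically
\begin{equation}\label{local}
\frac1n\Big(A\frac{d\gamma}{d\tau}-B\gamma^2\Big).
\end{equation}
In a lattice family there is a further negative term. Expression (\ref{local}) can be positive, as it is at $\mu=0$ in the hyperbolic secant family. However, $K<\infty$ forces $\tau$ to range over the whole line. There are then points where $|\gamma|$ is nearly $K$ and $d\gamma/d\tau$ is nearly zero, and the interval undercovers there. The averaging, which removes the need for Cram\'er's condition, follows the very weak expansions of Woodroofe (1986).

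For illustration, let $1-\alpha=0.95$ and $m\to\infty$, so that $B\to0.0714$. For an exponential mean $K=2$, and $\beta-BK^2/n$ is $0.921$ at $n=10$. The exact coverage, obtained from the $\chi^2_{20}$ distribution, is $0.923$.

\subsection{The confidence coefficient at a fixed sample size}

Now fix $n$ and vary the level. When $\alpha<2/m$, interval (\ref{interval}) is $[u_{(1)},u_{(m)}]$ and its target error rate is $1-\beta=2/(m+1)$.

\begin{thm}\label{thm3}
Fix $n\ge1$. The following are equivalent.
\begin{itemize}
\item[a)] The family is normal.
\item[b)] $ICP(C_{pa})\ge\beta$ for all $m$ and $\alpha$.
\item[c)] There is a finite $R$ such that the parametric bootstrap interval $[u_{(1)},u_{(m)}]$ has an ICP of at least $1-R/m$ for all $m\ge2$.
\end{itemize}
\end{thm}

So in a nonnormal family the ratio of the true error rate to the target error rate is unbounded over the levels, whatever the sample size.

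Theorems~\ref{thm2} and~\ref{thm3} cannot be merged into a claim of undercoverage at every triple $(n,m,\alpha)$. Let $n=1$ and $\nu(\{j\})=e^{-j^2/(2v)}$ on the integers, with $v$ large. Let $p_0$ be the mass of $P_0$ at zero, and take $1-\alpha=1.5p_0$. As $m\to\infty$, $C_{pa}$ becomes $[y_1-1,y_1+1]$. This covers $\mu$ whenever $y_1$ is $[\mu]$ or $[\mu]+1$, an event of probability $(2+o(1))p_0$ uniformly in $\mu$ as $v\to\infty$.

\section{The bootstrap intervals for a mean in models with nuisance parameters}

Call a set $\cal F$ of distributions on the line closed under tilting if it is a union of steep one-parameter families. Let $K({\cal F})$ be the supremum of the absolute skewness over $\cal F$. Examples are all log-concave densities, with $K({\cal F})=2$, and all nondegenerate distributions on $[0,1]$, with $K({\cal F})=\infty$.

Another example comes from a regular full-rank exponential family $e^{\eta\cdot y-\Lambda(\eta)}\nu(dy)$ on $R^d$. Let the parameter of interest be $\theta=a\cdot\mu$, where $\mu$ is the mean vector and $a\ne0$. Moving $\eta$ in the direction $a$ tilts the distribution of $a\cdot y_1$, so these distributions are closed under tilting. Let $K_a$ be their maximal skewness, and let $K=\sup_aK_a$. The interval $C_{pa}$ for $\theta$ is (\ref{interval}), with $u_j$ the mean of $a\cdot y$ over a bootstrap sample from the maximum likelihood fit $\hat P$.

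\begin{thm}\label{thm4}
\begin{itemize}
\item[a)] Theorem~\ref{thm1} holds for $C_{pe}$ over any $\cal F$ that is closed under tilting, with $K({\cal F})$ in place of $K$.
\item[b)] In the $d$-parameter family, if $K<\infty$, then $|Cover_{C_{pa}}(\mu)-\beta|\le c\{d(K+2)^2/n\}^{1/3}$ for all $\mu$ and $a$, where $c$ is an absolute constant.
\item[c)] In the $d$-parameter family, if $K_a=\infty$ and, for the given $n$,
\begin{equation}\label{tight}
\lim_{t\to\infty}\sup_\mu P_\mu\{n\KL(\hat P\|P_\mu)>t\}=0,
\end{equation}
then $C_{pa}$ has ICP zero for $\theta=a\cdot\mu$.
\end{itemize}
\end{thm}

Condition (\ref{tight}) says that the log likelihood ratio statistic is uniformly bounded in probability. It holds for independent samples from one-parameter families, because by Chernoff's inequality each sample contributes more than $t$ with probability at most $2e^{-t}$. Unequal sample sizes are covered by treating the vector of sample means as a single observation. Part c) therefore gives a zero ICP for the difference of two proportions, as found by Wang (2013), and also for the difference of two Poisson or two negative binomial means.

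\section{Discussion}

The results give the following guidance for a sample of fixed size. i) Compute $K$ from the variance function before bootstrapping. No simulation is needed. ii) If $K=\infty$, no choice of $n$, $m$ or $\alpha$ gives either interval a positive confidence coefficient, and an exact interval should be used when a guarantee is required. iii) If $K<\infty$, compare $n$ with $K^2$. At the 95\% level with a large $m$, the parametric interval asymptotically loses at least about $0.07K^2/n$. iv) The exactness of $C_{pa}$ for a normal mean should not be taken as typical, since it characterizes the normal family.

The theorems concern intervals formed from percentiles of the MLE. They do not cover bias-adjusted estimators, the bootstrap-$t$ interval or the parametric BCa interval. Two questions remain open for $d\ge2$: whether condition (\ref{tight}) can be dropped when the infimum is also taken over $a$, and whether Theorems~\ref{thm2} and~\ref{thm3} have analogues that single out the multivariate normal family.

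\section{APPENDIX}

We use two standard tools. The Berry--Esseen theorem states that the CDF of a standardized mean of $n$ i.i.d. variables is uniformly within $cE|Y|^3/\sqrt n$ of $\Phi$, where $Y$ is one standardized observation. Next, applying $E_Qf\le\KL(Q\|P)+\log E_Pe^f$ to $f=1_G$ and to $f=1_G\log\{1/P(G)\}$ gives, for any event $G$,
\begin{equation}\label{entropy}
Q(G)\le\KL(Q\|P)+2P(G),\qquad Q(G)\log\frac1{P(G)}\le\KL(Q\|P)+\log2 .
\end{equation}
Under $P_\mu$ we write $Z=\sqrt n(\bar y-\mu)/\sigma(\mu)$ and $L(s)=\log Ee^{sZ}$. The tilts of the distribution of $Z$ are its distributions under the other members of the family. They form a steep family with maximal skewness $K/\sqrt n$. The MLE corresponds to the tilt $S$ that solves $L'(S)=Z$.

\medskip
{\it Proof of Lemma~\ref{lem1}.}
Take $n=1$, so that $Z=Y$, and let $s_1=1/(K+2)$. By (\ref{deriv}), $|L''(s)^{-1/2}-1|\le K|s|/2$ in the interior of the domain of $L$. Hence
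\begin{equation}\label{Lsecond}
4/9\le L''(s)\le4\qquad\mbox{for }|s|\le s_1
\end{equation}
as long as $s$ stays in that interior. So $L'$ is bounded there, and by steepness the interior contains $[-s_1,s_1]$. It follows that $L(\pm s_1)\le2s_1^2$. Since $s_1\le1/2$,
$$\frac{s_1^2}2+\frac{s_1^4EY^4}{24}+\frac{s_1^6EY^6}{720}\le E\cosh(s_1Y)-1\le e^{2s_1^2}-1\le2.6s_1^2 .$$
This bounds $EY^4$ and $EY^6$, and $E|Y|^3\le(EY^4)^{1/2}$. H\"older's inequality gives $E|Y|\ge(EY^4)^{-1/2}$, while $E|Y|/2=EY^+\le P(Y>0)^{1/2}$. Thus $P(Y>0)\ge1/(4EY^4)$, and the same holds for $P(Y<0)$. An atom at an endpoint of $M$ would have mass tending to one as $\mu$ approaches it, which contradicts these bounds.\eop

\medskip
{\it Proof of Lemma~\ref{lem2}.}
Define $Z$ and $L$ under $P_{\mu_0}$, so that $EZ^3=\kappa$. Put $\ell=2\log\kappa>3$, $s_0=2\ell/\kappa\le1$ and $b=s_0^{-1/3}=\epsilon^{-1/2}$. It is enough to find $s\in(0,s_0]$ with $L'(s)=b$. Indeed, this tilt corresponds to $\mu_1$, and
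$$n\KL(P_{\mu_1}\|P_{\mu_0})=sb-L(s)\le s_0b=\epsilon .$$

If $s_0$ is not in the interior of the domain of $L$, such an $s$ exists by steepness. Otherwise, note that $(e^x-1-x)/x^3$ increases for $x\ge3$. Therefore
$$x^3\le\ell x^2+\frac{\ell^3}{e^\ell-1-\ell}\,(e^x-1-x)\qquad\mbox{for all real }x.$$
Put $x=s_0Z$ and take expectations. Since $s_0^3\kappa-\ell s_0^2=4\ell^3e^{-\ell}$, we obtain
$$e^{L(s_0)}-1\ge4\{1-(1+\ell)e^{-\ell}\}\ge3 .$$
By convexity $L'(s_0)\ge L(s_0)/s_0>1/s_0\ge b$. As $L'(0)=0$, the required $s$ exists.\eop

\medskip
{\it Proof of Theorem~\ref{thm1}.}
{\it The upper bound.} Suppose $|\gamma(\mu_0)|\ge9\sqrt n$. After reflecting the data if necessary, Lemma~\ref{lem2} applies. By (\ref{entropy}) and Chebyshev's inequality,
\begin{equation}\label{depth}
P_{\mu_1}(\bar y\ge\mu_1)\le\epsilon+2P_{\mu_0}(\bar y\ge\mu_1)\le3\epsilon .
\end{equation}
Consider $C_{pa}$. If $\bar y<\mu_1$, stochastic monotonicity and (\ref{depth}) show that $u_1\ge\mu_1$ has conditional probability at most $3\epsilon$. So $P_{\mu_1}(u_1\ge\mu_1)\le6\epsilon$.

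Consider $C_{pe}$. Under $P_{\mu_0}$, $u_1$ has mean $\mu_0$ and variance at most $2\sigma(\mu_0)^2/n$, so $P_{\mu_0}(u_1\ge\mu_1)\le2\epsilon$. The resampled indices are independent of the data and do not change the divergence. Thus (\ref{entropy}) gives $P_{\mu_1}(u_1\ge\mu_1)\le5\epsilon$.

The interval covers $\mu_1$ only if at least $m_l$ of the $u_j$ are at least $\mu_1$. By Markov's inequality and $m_l>m\alpha/2$,
\begin{equation}\label{markov}
Cover_C(\mu_1)\le\frac{m}{m_l}P_{\mu_1}(u_1\ge\mu_1)\le\frac{12\epsilon}{\alpha}.
\end{equation}
Letting $|\gamma(\mu_0)|\to K$ proves b), and shows that $ICP(C)=0$ when $K=\infty$.

{\it Positivity.} Let $K<\infty$. For $C_{pe}$, the probability of $y_1<\mu<y_2$ is bounded away from zero by Lemma~\ref{lem1}. On this event each $u_j$ falls on either given side of $\mu$ with probability at least $n^{-n}$. So the conditional coverage is at least $n^{-nm}$.

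For $C_{pa}$, let $I$ be the set of $z$ with $P(Z\le z)\ge1/4$ and $P(Z\ge z)\ge1/4$. Then $P(Z\in I)\ge1/2$ and $I\subset[-2,2]$. The tilt $S$ exists almost surely by Lemma~\ref{lem1}. If $Z\in I$, Chernoff's inequality and (\ref{deriv}) give
$$\log4\ge SZ-L(S)=\int_0^SsL''(s)\,ds\ge\int_0^{|S|}\frac{s\,ds}{(1+Ks/2)^2}.$$
The last integral diverges as $|S|\to\infty$, so $|S|\le s_K$ for a constant that depends only on $K$. Consequently $n\KL(P_\mu\|P_{\bar y})=L(S)\le SZ\le2s_K$.

Apply Lemma~\ref{lem1} to the family of $Z$, and then the second inequality in (\ref{entropy}) to the events $\{Z>0\}$ and $\{Z<0\}$, with $Q=P_\mu^n$ and $P=P_{\bar y}^n$. It follows that, when $Z\in I$, each $u_j$ falls on either given side of $\mu$ with probability at least some $p_K>0$. Hence $Cover_{C_{pa}}(\mu)\ge p_K^m/2$. This completes a).

{\it The uniform approximation.} Put $\delta=(K+2)/\sqrt n$. We may assume $\delta\le1$, and the constants in $O(\cdot)$ are absolute. Let $V$ be an independent $Beta(m_l,m_u)$ variable. By (\ref{cover}), the two one-sided error rates are $P(V>H(\mu))$ and $P(V>1-H(\mu^-))$. Both would equal $(1-\beta)/2$ if $H(\mu)$ and $H(\mu^-)$ were uniform on $(0,1)$. So it suffices to show that the CDFs of these two variables are within $O(\delta)$ of the uniform CDF. This reduction appears in Hall (1986) and Paul and Kuchibhotla (2026).

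For $C_{pa}$, let $W=\sqrt n(\bar y-\mu)/\sigma(\bar y)$. By the Berry--Esseen theorem for $P_{\bar y}$ and Lemma~\ref{lem1}, both variables equal $\Phi(-W)+O(\delta)$. The variables $W$ and $Z$ have the same sign, and (\ref{deriv}) gives $|1/W-1/Z|\le\delta/2$ when they are nonzero. The function $r\mapsto\Phi(1/r)$ has a bounded derivative on each half-line, so $\Phi(-W)=\Phi(-Z)+O(\delta)$. The Berry--Esseen theorem for $Z$ finishes this case.

For $C_{pe}$, standardize so that $\mu=0$ and $\sigma=1$, and let $\hat\sigma^2=n^{-1}\sum(y_i-\bar y)^2$. By Chebyshev's inequality and Lemma~\ref{lem1}, outside an event of probability $O(\delta^2)$ we have $\hat\sigma^2\ge1/2$ and $n^{-1}\sum|y_i|^3\le9(K+2)$. The Berry--Esseen theorem for the empirical distribution then shows that both variables equal $\Phi(-T)+O(\delta)$, where $T=\sqrt n\,\bar y/\hat\sigma$. Finally, Bentkus and G\"otze (1996) proved that $\sup_x|P(T\le x)-\Phi(x)|\le cE|y_1|^3/\sqrt n$ for an absolute constant $c$, and this is $O(\delta)$.\eop

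\medskip
{\it Proof of Theorem~\ref{thm2}.}
Define
$$g(p)=F_B(m_u-1,m,p)-F_B(m_l-1,m,p),\qquad k(y)=g(\Phi(y)).$$
The polynomial $g$ satisfies $g(p)=g(1-p)$, $g(0)=0$ and $\int_0^1g=\beta$. So $k$ is an even Schwartz function with $\int k\phi=\beta$. If $f_\xi$ is the density of $\xi$, then $k'(y)=f_\xi(-y)-f_\xi(y)$. Hence $yk'(y)<0$ for $y\neq0$, and
\begin{equation}\label{AB}
\int y(y^2+2)\phi k'\,dy=-12A,\qquad \int y^3(y^2+2)\phi k'\,dy=-72B .
\end{equation}
By (\ref{cover}), $Cover_{C_{pa}}(\mu)\ge E_\mu g(H(\mu))$. Equality holds unless $\mu$ is an atom of the distribution of $\bar y$. These atoms form a countable set that is the same for all members of the family.

\smallskip
{\it Part a).} Put $\delta=(K+2)/\sqrt n$, which we may assume to be small. Here the constants in $O(\cdot)$ depend only on $m$. Let $\kappa_3=EZ^3$, so that $|\kappa_3|\le\delta$, and let $f$ be the characteristic function of $Z$. By Taylor's formula and Lemma~\ref{lem1}, there is a small absolute constant $c_0$ such that, for $|t|\le t_0=c_0/\delta$,
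$$\log f(t)=-t^2/2-i\kappa_3t^3/6+O(\delta^2t^4),$$
and therefore
\begin{equation}\label{cf}
|f(t)|\le e^{-t^2/4},\qquad \mathrm{Re}\,f(t)=e^{-t^2/2}+O(\delta^2).
\end{equation}
The Fourier transform of $k$ is even and rapidly decreasing, so (\ref{cf}) gives
\begin{equation}\label{Ek}
Ek(Z)=\beta+O(\delta^2).
\end{equation}

We also need a bound at high frequencies. The function $f_1=|f|^{2[n/2]/n}$ is a nonnegative characteristic function, and $f_1\ge|f|$. The kernel $\omega(t)=(1-|t|/t_0)^+$ has a nonnegative Fourier transform. So, for every $t_1$,
$$\int f_1(t)\omega(t-t_1)\,dt\le\int f_1(t)\omega(t)\,dt=O(1).$$
Hence the integral of $|f|$ over any interval of length $t_0$ is $O(1)$, and $\int_{|t|>t_0}|f(t)|t^{-2}dt=O(\delta^2)$.

For $s\ge0$ let
$$U_+(s)=E[e^{sZ};Z\le0],\qquad U_-(s)=E[e^{-sZ};Z>0],\qquad U_0(s)=e^{s^2/2}\Phi(-s).$$
For $s>0$, the last bound and (\ref{cf}) yield
$$U_+(s)+U_-(s)=Ee^{-s|Z|}=\int\frac{s\,\mathrm{Re}\,f(t)}{\pi(s^2+t^2)}\,dt=2U_0(s)+O(\delta^2(1+s)).$$
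The Berry--Esseen theorem and integration by parts give $U_\pm=U_0+O(\delta)$ and $U_\pm'=U_0'+O(\delta/s)$. With $\Delta=(U_+-U_-)/2$ we obtain
\begin{equation}\label{U}
U_\pm(s)=U_0(s)\pm\Delta(s)+O(\delta^2(1+s)),\qquad\Delta(s)=O(\delta),\qquad\Delta'(s)=O(\delta/s).
\end{equation}

By (\ref{Lsecond}) and Lemma~\ref{lem1}, we have $4/9\le L''\le4$ and $L''''=O(\delta^2)$ on $[-1/\delta,1/\delta]$. In particular $EZ^8=O(1)$. For an observed value $Z=z$ with $|z|\le\delta^{-1/4}$, the tilt $S$ has the sign of $z$, and
$$S=z-\kappa_3z^2/2+O(\delta^2|z|^3),\qquad L(S)=z^2/2-\kappa_3z^3/3+O(\delta^2z^4).$$
By change of measure, $H(\mu)=e^{-L(S)}U_+(S)$ if $z\ge0$, and $1-H(\mu)=e^{-L(S)}U_-(|S|)$ if $z<0$. Now use $g(p)=g(1-p)$, the bounds $|U_\pm'|,|U_\pm''|\le1$, and (\ref{U}). Taylor's formula gives
\begin{equation}\label{odd}
g(H(\mu))=k(z)+v(z)+O(\delta^2(1+z^8)),
\end{equation}
where
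$$v(z)=\sgn(z)\,g'(\Phi(-|z|))\,e^{-z^2/2}\Big\{\Delta(|z|)+\frac{\kappa_3|z|^3}3U_0(|z|)-\frac{\kappa_3z^2}2U_0'(|z|)\Big\}.$$
For $|z|>\delta^{-1/4}$, (\ref{odd}) holds trivially. The function $v$ is odd. Its total variation is $O(\delta)$ by (\ref{U}), because $g'(1/2)=0$ compensates for the factor $1/s$ in $\Delta'$. So $Ev(Z)=O(\delta^2)$ by the Berry--Esseen theorem. Taking expectations in (\ref{odd}) and using (\ref{Ek}) proves a).

\smallskip
{\it Part b).} The normal case is known, so let $K>0$. Let $\tau=\int d\mu/\sigma=\int\sigma\,d\eta$, and let $w$ be a smooth probability density in $\tau$ with compact support. Primes on $w$ and $\gamma$ denote derivatives in $\tau$. Differentiating $\gamma=\Lambda'''/(\Lambda'')^{3/2}$ shows that the standardized fourth cumulant is $\gamma'+3\gamma^2/2$. Let $h$ be the maximal span of $\nu$ if $\nu$ is a lattice measure, and let $h=0$ otherwise. We first prove that
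\begin{equation}\label{average}
\lim_{n\to\infty}n\int(Cover_{C_{pa}}-\beta)\,w\,d\tau=\int\Big(A\gamma'-B\gamma^2+\frac{h^2}{12\sigma^2}\int y\phi k'\,dy\Big)w\,d\tau .
\end{equation}

{\it Step 1: reversing the order of integration.} Let $J\subset M$ be a compact interval whose interior contains the means in the support of $w$. For these means $P_\mu(\bar y\notin J)$ is uniformly exponentially small, and this event can be ignored. Put $e_n=n^{-1/2}$ and $D(x,\mu)=\KL(P_x\|P_\mu)$. The distribution of $\bar y$ under $P_\mu$ can be written as $(n/2\pi)^{1/2}e^{-nD(x,\mu)}\lambda_n(dx)$, where the measure $\lambda_n$ does not depend on $\mu$.

For $x\in J$, substitute $\mu=x+e_n\sigma(x)y$, and let $r(y)=\sigma(\mu)/\sigma(x)$. Let $F_x$ be the CDF of the standardized mean under $P_x$. By Fubini's theorem, up to an exponentially small error,
\begin{equation}\label{fubini}
\int(Cover_{C_{pa}}-\beta)\,w\,d\tau=\int_J\lambda_n(dx)\int p_x(y)\{g(F_x(y))-\beta\}\,dy,
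\end{equation}
where $p_x(y)=(2\pi)^{-1/2}e^{-nD(x,\mu)}w(\tau(\mu))/r(y)$. We have
$$\frac{dr}{dy}=\frac{e_n\gamma(\mu)}2,\qquad\frac{d\tau}{dy}=\frac{e_n}{r},\qquad\frac{d(nD)}{dy}=\frac{y}{r^2}.$$
Apply Taylor's formula for $|y|\le\log n$, and use a Gaussian bound on $p_x$, valid by compactness, elsewhere. Uniformly in $x\in J$, we obtain
$$p_x=\phi\,(w+e_nQ_1+e_n^2Q_2)+O(e_n^3)\quad\mbox{in }L^1(dy),$$
where $w$, $\gamma$ and their derivatives are now evaluated at $x$, and
\begin{align*}
Q_1&=w'y+\gamma w\Big(\frac{y^3}3-\frac y2\Big),\\
Q_2&=\frac{w''y^2}2+\gamma w'\Big(\frac{y^4}3-\frac{3y^2}4\Big)+\gamma'w\Big(\frac{y^4}8-\frac{y^2}4\Big)+\gamma^2w\Big(\frac{y^6}{18}-\frac{17y^4}{48}+\frac{y^2}4\Big).
\end{align*}
The same use of Fubini's theorem gives $\int_J\lambda_n(dx)\int p_x\,dy\to1$ for every such $w$ and $J$. Choosing $w$ positive on a given compact set shows that $\lambda_n$ is bounded on that set. It follows that $\int w\,d\lambda_n\to1$ for every $w$, so $\lambda_n$ converges vaguely to $d\tau$.

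{\it Step 2: expanding the bootstrap CDF.} Let $\rho=F_x-\Phi$, which is $O(e_n)$ uniformly. Then
$$g(F_x)=k+g'(\Phi)\rho+\tfrac12g''(\Phi)\rho^2+O(e_n^3).$$
The first two Edgeworth terms of $\rho$ are $e_n\phi q_1$ and $e_n^2\phi\,(q_2-yq_1^2/2)$, where
$$q_1=-\frac{\gamma(y^2-1)}6,\qquad q_2=-\frac{\gamma'(y^3-3y)}{24}+\frac{\gamma^2(7y^3-y)}{144}.$$
The term linear in $\rho$ is integrated against Schwartz functions. For such an integral, $\rho$ may be replaced by its two Edgeworth terms with an error $o(e_n^2)$, uniformly in $x\in J$. To see this, use Parseval's formula, expand the characteristic function for $|t|\le n^{1/100}$, and use the rapid decay of the Fourier transform of the test function for larger $|t|$.

For the quadratic term, the first-order theorem of Esseen (1945) is enough. It states that, uniformly in $y$,
$$\rho(y)=e_n\phi(y)\Big\{q_1(y)+\frac h\sigma\,\psi\Big(\frac{\sigma y}{he_n}+b_n\Big)\Big\}+o(e_n).$$
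Here $\psi(u)=[u]-u+1/2$, the shift $b_n$ does not depend on $y$, and the $\psi$ term is absent if $h=0$. This expansion is also uniform in $x\in J$. Its proof uses only moment bounds and the fact that the modulus of the characteristic function of $P_x$ is bounded away from one on compact sets that avoid zero and, if $h>0$, the multiples of $2\pi/h$. Both hold uniformly on $J$ by continuity, since the $P_x$ have a common support.

The periodic function $\psi$ has mean zero and mean square $1/12$. So the $\psi$ term adds to the coefficient of $e_n^2$ in the inner integral of (\ref{fubini}) only the amount
$$\frac{wh^2}{24\sigma^2}\int\phi^3g''(\Phi)\,dy=\frac{wh^2}{12\sigma^2}\int y\phi k'\,dy,$$
where we integrated by parts. This is the last term in (\ref{average}).

{\it Step 3: collecting the other terms.} The term of order one in the inner integral of (\ref{fubini}) vanishes because $\int k\phi=\beta$. The terms of order $e_n$ vanish because their integrands are odd. The remaining coefficient of $e_n^2$ is
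\begin{equation}\label{coef}
\int\phi\,\Big\{Q_2(k-\beta)+k'Q_1q_1+wk'q_2+\tfrac12wk''q_1^2\Big\}\,dy .
\end{equation}
It is a continuous function of $x$ with compact support, so in the limit $\lambda_n$ may be replaced by $d\tau$. Integration by parts in $\tau$ removes $w''$ and replaces $\gamma w'$ by $-\gamma'w$. Integration by parts in $y$ turns $y^2(k-\beta)$, $y^4(k-\beta)$ and $y^6(k-\beta)$ into $yk'$, $(y^3+3y)k'$ and $(y^5+5y^3+15y)k'$. It also turns $k''q_1^2/2$ into $k'(yq_1^2/2-q_1\,dq_1/dy)$. Taking the terms of (\ref{coef}) in order, the polynomial multiplying $\gamma'w\phi k'$ is then
$$\frac{-5y^3-3y}{24}+\frac{y^3-y}6-\frac{y^3-3y}{24}=-\frac{y(y^2+2)}{12},$$
and the polynomial multiplying $\gamma^2w\phi k'$ is
$$\frac{(8y^5-11y^3+3y)+(-8y^5+20y^3-12y)+(7y^3-y)+(2y^5-12y^3+10y)}{144}=\frac{y^3(y^2+2)}{72}.$$
Together with (\ref{AB}), this proves (\ref{average}).

{\it Step 4: locating the undercoverage.} The ICP is at most any average of the coverage, and the last term in (\ref{average}) is not positive. Letting $w$ concentrate at a point gives
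$$\liminf_{n\to\infty}\ n\{\beta-ICP(C_{pa})\}\ge\sup_\tau(B\gamma^2-A\gamma').$$
We claim that $\tau$ ranges over the whole line. By (\ref{deriv}), $1/\sigma$ is Lipschitz in $\eta$ with constant $K/2$. If $\eta_+=\infty$, then $1/\sigma$ grows at most linearly. If $\eta_+<\infty$, steepness makes $\sigma$ unbounded near $\eta_+$, so $1/\sigma\le K(\eta_+-\eta)/2$. In both cases $\int^{\eta_+}\sigma\,d\eta=\infty$. The same argument applies at $\eta_-$.

Since $\gamma$ is bounded, the function $\gamma^2-j^{-1}\sqrt{1+\tau^2}$ attains its maximum at some $\tau_j$. As $j\to\infty$ we have $\gamma(\tau_j)^2\to K^2>0$, and $|2\gamma(\tau_j)\gamma'(\tau_j)|\le1/j$. So $\gamma'(\tau_j)\to0$, and (\ref{deficit}) follows.

In a gamma family the coverage does not depend on $\mu$, by scale equivariance. Also $\gamma\equiv K$ and $h=0$. Thus (\ref{average}) gives the limit $BK^2$.\eop

\medskip
{\it Proof of Theorem~\ref{thm3}.}
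Statement a) implies b) because the coverage is $\beta$, and b) implies c) with $R=2$. Assume c), with $R\ge1$. Taking $m>R$ in Theorem~\ref{thm1} gives $K<\infty$. The distributions of $\bar y$ form a steep family, which is normal only if the original family is. So we may assume $n=1$.

For $\mu<x$ in $M$, define the positive numbers
$$a=P_\mu(y_1\ge x),\qquad b=P_x(y_1\le\mu).$$
Let the true mean be $\mu$. If $y_1\ge x$, each $u_j$ exceeds $\mu$ with probability at least $1-b$. Hence $a(1-b)^m\le R/m$ for all $m\ge2$. If $b\le1/2$, the choice $m=[1/b]$ gives $a\le8Rb$. If $b>1/2$, this inequality is trivial. Taking $x$ as the true mean gives $b\le8Ra$ in the same way. Thus
\begin{equation}\label{recip}
|\log a-\log b|\le\log(8R)\qquad\mbox{for all }\mu<x\mbox{ in }M.
\end{equation}

Write $\mu=\Lambda'(\eta)$ and $x=\Lambda'(t)$ with $\eta<t$, and define
$$a_t(\eta)=\log\int_{y\ge\Lambda'(t)}e^{\eta y}\nu(dy),\qquad b_t(\eta)=\log\int_{y\le\Lambda'(\eta)}e^{ty}\nu(dy).$$
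Then $\log a=a_t(\eta)-\Lambda(\eta)$ and $\log b=b_t(\eta)-\Lambda(t)$. By (\ref{recip}), for fixed $\eta$ and $\eta_0$,
\begin{equation}\label{cross}
a_t(\eta)-a_t(\eta_0)=b_t(\eta)-b_t(\eta_0)+O(1)\qquad\mbox{as }t\uparrow\eta_+.
\end{equation}
The function $a_t$ is convex and its slope is at least $\Lambda'(t)$. If $\eta_+$ were finite, the right side of (\ref{cross}) would stay bounded, while for $\eta>\eta_0$ the left side would tend to infinity by steepness. So $\eta_+=\infty$.

As $t\to\infty$, $b_t(\eta)/t$ converges to $\zeta(\eta)$, the upper endpoint of the support of the restriction of $\nu$ to $(-\infty,\Lambda'(\eta)]$. Dividing (\ref{cross}) by $t$ shows that $\zeta-\zeta(\eta_0)$ is a pointwise limit of convex functions. Hence $\zeta$ is convex, and in particular continuous.

Suppose the support of $\nu$ had a gap $(x_1,x_2)$, with $x_1$ and $x_2$ in the support. The point $x_2$ is not the upper endpoint of $M$, since it would then be an atom, contrary to Lemma~\ref{lem1}. So $\zeta$ would jump by at least $x_2-x_1$ as $\Lambda'(\eta)$ crosses $x_2$, which is impossible. Therefore there is no gap, $\zeta=\Lambda'$, and $\Lambda'$ is convex.

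Statement c) also holds for the reflected observations $-y_i$, whose mean function is $-\Lambda'(-\eta)$. So $\Lambda'$ is concave as well. Thus $\Lambda$ is quadratic and the family is normal.\eop

\medskip
{\it Proof of Theorem~\ref{thm4}.}
a) The interval $C_{pe}$ does not depend on the model. The lower bound on its coverage in the proof of Theorem~\ref{thm1}, and the bound in part c) of that theorem, depend on the family only through an upper bound on $K$. Inequality (\ref{markov}) applies within the family of any highly skewed member of $\cal F$.

b) We use two facts from Nesterov and Nemirovskii (1994, Theorems 2.1.1 and 2.4.1). Let $\Psi$ be a smooth convex function on an open convex set, with a positive definite Hessian. Suppose that $\Psi$ tends to infinity at the boundary and that $|D^3\Psi[u,u,u]|\le2(D^2\Psi[u,u])^{3/2}$ for all $u$. First, the Legendre transform of $\Psi$ has the same properties. Second, if $r=(D^2\Psi(x)[u,u])^{1/2}<1$, then $x+u$ is in the domain and
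$$(1-r)^2D^2\Psi(x)\le D^2\Psi(x+u)\le(1-r)^{-2}D^2\Psi(x).$$

The function $(K+2)^2\Lambda/4$ has these properties. Hence so does $(K+2)^2\Lambda^*/4$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. The Hessian of $\Lambda^*$ at $\mu$ is the inverse of the covariance matrix $\Sigma(\mu)$. Put
$$r^2=\tfrac14(K+2)^2(\bar y-\mu)^T\Sigma(\mu)^{-1}(\bar y-\mu),\qquad\delta=\{d(K+2)^2/n\}^{1/3}.$$
We may assume $\delta\le1/2$. Since $Er^2=\delta^3/4$, we have $P(r>\delta)\le\delta/4$. When $r\le\delta$, the MLE exists, and the standard deviations of $a\cdot y_1$ under $\hat P$ and $P_\mu$ have ratio $1+O(\delta)$. Lemma~\ref{lem1} applies to $a\cdot y_1$ under every member of the family, and $(K+2)/\sqrt n\le\delta$. By the Berry--Esseen theorem, $H(\theta)$ and $H(\theta^-)$ then equal $\Phi(-Z)+O(\delta)$, where $Z$ is $a\cdot\bar y$ standardized. The proof ends as in Theorem~\ref{thm1}~c).

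c) Apply Lemma~\ref{lem2} and (\ref{depth}) to the one-parameter families of $a\cdot y_1$. After replacing $a$ by $-a$ if necessary, we obtain means $\mu_j$, with $\theta_j=a\cdot\mu_j$, such that $\epsilon_j=P_{\mu_j}(a\cdot\bar y\ge\theta_j)\to0$. By (\ref{entropy}), the conditional probability of $u_1\ge\theta_j$ is at most
$$\frac{n\KL(\hat P\|P_{\mu_j})+\log2}{\log(1/\epsilon_j)}.$$
By (\ref{tight}) this tends to zero in $P_{\mu_j}$-probability. So $P_{\mu_j}(u_1\ge\theta_j)\to0$, and the first inequality in (\ref{markov}) shows that the coverage tends to zero.\eop

\bigskip
\noindent{\Large\bf References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

\item Bahadur, R. R., and Savage, L. J. (1956). ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

\item Barndorff-Nielsen, O. (1978). \textit{Information and Exponential Families in Statistical Theory}. Wiley, Chichester.

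\item Bentkus, V., and G\"otze, F. (1996). ``The Berry--Esseen Bound for Student's Statistic,'' \textit{Annals of Probability}, 24, 491--503.

\item Brown, L. D., Cai, T. T., and DasGupta, A. (2003). ``Interval Estimation in Exponential Families,'' \textit{Statistica Sinica}, 13, 19--49.

\item Bubeck, S., and Eldan, R. (2019). ``The Entropic Barrier: Exponential Families, Log-Concave Geometry, and Self-Concordance,'' \textit{Mathematics of Operations Research}, 44, 264--276.

\item Cochran, W. G. (1977). \textit{Sampling Techniques}, 3rd ed. Wiley, New York.

\item Efron, B. (1979). ``Bootstrap Methods: Another Look at the Jackknife,'' \textit{Annals of Statistics}, 7, 1--26.

\item Efron, B. (1987). ``Better Bootstrap Confidence Intervals,'' \textit{Journal of the American Statistical Association}, 82, 171--185.

\item Esseen, C.-G. (1945). ``Fourier Analysis of Distribution Functions,'' \textit{Acta Mathematica}, 77, 1--125.

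\item Gleser, L. J., and Hwang, J. T. (1987). ``The Nonexistence of $100(1-\alpha)\%$ Confidence Sets of Finite Expected Diameter in Errors-in-Variables and Related Models,'' \textit{Annals of Statistics}, 15, 1351--1362.

\item Hall, P. (1986). ``On the Number of Bootstrap Simulations Required to Construct a Confidence Interval,'' \textit{Annals of Statistics}, 14, 1453--1462.

\item Hall, P. (1988). ``Theoretical Comparison of Bootstrap Confidence Intervals,'' \textit{Annals of Statistics}, 16, 927--953.

\item Hall, P., and Jing, B.-Y. (1995). ``Uniform Coverage Bounds for Confidence Intervals and Berry--Esseen Theorems for Edgeworth Expansion,'' \textit{Annals of Statistics}, 23, 363--375.

\item Nesterov, Y., and Nemirovskii, A. (1994). \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.

\item Ostrovskii, D. M., and Bach, F. (2021). ``Finite-Sample Analysis of $M$-Estimators Using Self-Concordance,'' \textit{Electronic Journal of Statistics}, 15, 326--391.

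\item Paul, M., and Kuchibhotla, A. K. (2026). ``On a Probability Inequality for Order Statistics with Applications to Bootstrap, Conformal Prediction, and More,'' arXiv:2604.15229.

\item Romano, J. P., and Shaikh, A. M. (2012). ``On the Uniform Asymptotic Validity of Subsampling and the Bootstrap,'' \textit{Annals of Statistics}, 40, 2798--2822.

\item Schenker, N. (1985). ``Qualms About Bootstrap Confidence Intervals,'' \textit{Journal of the American Statistical Association}, 80, 360--361.

\item Wang, W. (2013). ``A Note on Bootstrap Confidence Intervals for Proportions,'' \textit{Statistics and Probability Letters}, 83, 2699--2702.

\item Wang, W., Yu, C., and Zhang, Z. (2024). ``On the Assessment of Bootstrap Intervals for Samples of Fixed Size,'' arXiv:2402.09397.

\item Woodroofe, M. (1986). ``Very Weak Expansions for Sequential Confidence Levels,'' \textit{Annals of Statistics}, 14, 1049--1067.

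\end{list}

\end{document}
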